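\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Coro}[Thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bo}{\beta^{(0)}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Etr}{E_{\mathrm{train}}}

\title{\bf Exact Privacy Loss of the Perturbed High-Dimensional LASSO: Decoupling for Fixed Neighboring Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the privacy loss of the LASSO under objective and output perturbation when the sample size $n$ and the dimension $p$ grow proportionally. Sakata and Tanzawa derived a decoupling theorem for one coordinate of an approximate message passing (AMP) iterate, averaged over the data. They used it to approximate the on-average KL divergence by a sum over marginals.

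We prove decoupling for the exact minimizer with the data held fixed, and extend it to the joint law of all $p$ coordinates. Under objective perturbation, the test between two neighboring datasets converges to a test between two explicit four-dimensional Gaussian distributions. This gives the limit of the whole $(\varepsilon,\delta)$ curve and of the joint KL divergence. The results hold for every sampling ratio above a sharp threshold, below which the estimator does not exist.

The exact divergence is strictly larger than the component-wise formula for both mechanisms. For objective perturbation, the ratio between the two diverges at the threshold.
\end{abstract}

\section{Introduction}

Differential privacy asks that the law of a released estimate change little when one sample is replaced \cite{DMNS}. Two standard ways to randomize an estimator are to add noise to its output and to add a random linear term to its objective \cite{CMS,KST}. Worst-case guarantees for these mechanisms need not describe a typical dataset. The on-average KL divergence (OnAveKL) \cite{WLF} was introduced to measure the typical loss.

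Sakata and Tanzawa \cite{ST} studied this quantity for the LASSO with Gaussian design and $n/p\to\alpha$. Their main result \cite[Theorem 4.1]{ST} says that one coordinate of an AMP iterate, with the data averaged out, is distributed as a soft-thresholded Gaussian variable shifted by its own privacy noise.

Privacy, however, concerns the law of the whole vector over the noise, with the data fixed. The decoupling theorem does not give that law. Accordingly, \cite{ST} replaces OnAveKL by a sum over marginals (cwOnAveKL) and evaluates the sum by a cavity approximation.

We prove a decoupling theorem strong enough to compute the joint quantity. For objective perturbation, the limiting divergence has mean
\begin{equation}\label{eq:Kbar}
\overline K=\frac I2\,(E+\Etr)+\frac{\hr^{\,2}}{\alpha(\alpha-\hr)} .
\end{equation}
Here $E$ and $\Etr$ are the state evolution values of the generalization and training errors, $\hr$ is the fraction of nonzero coefficients, and $I$ is a scalar Fisher information. In the same notation, the component-wise formula of \cite{ST} is $I\Etr$.

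\subsection{Related Works}

\paragraph{Private estimation in the proportional regime.}
Tanzawa and Sakata \cite{TS} extend the component-wise calculation to covariates with unequal scales, again heuristically. Dwork, Tankala and Zhang \cite{DTZ} prove sharp error formulas for both mechanisms with ridge-penalized Huber and logistic losses. Their privacy statements are worst-case upper bounds. We know of no earlier exact limit for the joint privacy loss of the objective-perturbed LASSO.

\paragraph{Per-instance privacy.}
Wang \cite{Wang} relates the privacy of one sample to its leverage. Redberg and Wang \cite{RW} give the exact privacy loss of objective perturbation at a given output for smooth problems. We start from the analogous change of variables for the LASSO, which is due to Zhou \cite{Zhou} and Tian Harris et al.\ \cite{Tian}. Our task is to find the distribution of the resulting loss.

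\paragraph{High-dimensional analysis via AMP.}
We use state evolution \cite{BM11,JM,BMN,GB} and follow Bayati and Montanari \cite{BM12} in passing from AMP to the minimizer. Our stability lemma adapts arguments of \cite{BM12,MM,CMW}. The one-estimator case of Theorem~\ref{thm:dec}(b) is a routine extension of these works once a fixed point is known to exist. Overlap equations like \eqref{eq:q} appear in the study of ensembles \cite{Lou,Kor}.

\paragraph{Leave-one-out analysis.}
The one-step expansion that we use for output perturbation is classical; see \cite{AZRM} for $\ell_1$ penalties. Cui \cite{Cui} finds the limiting law of the squared leave-one-out change for smooth losses with a ridge penalty. Theorem~\ref{thm:out} is the LASSO counterpart, with convergence of the mean.

\subsection{Our contribution}

\begin{itemize}
\item \textbf{Decoupling for fixed data.} We give the law of a coordinate of the minimizer over the privacy noise, for all $\alpha$ above a sharp existence threshold. Only a fraction $q<1$ of the variance of the effective Gaussian field is determined by the data (Theorem~\ref{thm:dec}).
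\item \textbf{Decoupling of the joint law.} The comparison between two neighboring datasets reduces to a four-dimensional Gaussian problem, which depends on the datasets only through two residuals. This is our main result (Theorem~\ref{thm:main}).
\item \textbf{Exact KL divergences.} We evaluate the joint divergence for both mechanisms (Theorems~\ref{thm:out} and~\ref{thm:obj}). We also show that for Gaussian objective noise and $n\le p$, rare datasets make the untruncated OnAveKL infinite.
\item \textbf{Size of the component-wise error.} The formulas of \cite{ST} are below the joint divergence by explicit factors (Theorem~\ref{thm:out} and Corollary~\ref{cor:comp}).
\end{itemize}

\section{Problem setting}

\subsection{Private LASSO}

The dataset $\D=(X,y)$ follows $y=X\bo+\xi$ with $X\in\RR^{n\times p}$. For $\lambda>0$, objective perturbation releases the minimizer $\hb(\D,\eta)$ of
\begin{equation}\label{eq:obj}
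G(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1+\eta^\top\beta .
\end{equation}
If there is no unique minimizer, it releases a failure symbol $\bot$. When $\hb$ is used as a vector, we read $\bot$ as $0$. Output perturbation releases $\hb(\D,0)$ plus $\N(0,\sigma_\eta^2\mathrm{Id})$ noise.

\subsection{Assumptions on the data and the privacy noise}

All limits are taken as $p\to\infty$ with $n/p\to\alpha\in(0,\infty)$.

\paragraph{Setting D.}
The entries of $X$ are i.i.d.\ $\N(0,1/p)$. Independently, those of $\xi$ are i.i.d.\ $\N(0,\sigma_\xi^2)$ with $\sigma_\xi>0$. The vector $\bo$ is deterministic, and its empirical law converges in the Wasserstein distance $W_2$ to the law of a variable $B$. Almost every realization of the Bernoulli--Gaussian signal of \cite{ST} qualifies.

\paragraph{Setting P.}
The entries of $\eta$ are i.i.d., independent of the data, and have finite variance and no atom at $\pm\lambda$. The case $\eta=0$ is allowed.

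\paragraph{Setting P$^+$.}
In addition, the entries have a density $f=e^\ell$, where $\ell:\RR\to\RR$ is concave and $C^3$ with bounded second and third derivatives. Gaussian and logistic noise qualify.

\subsection{Evaluation criteria}

Let $\D_-$ consist of $n-1$ samples. Let $\D$ and $\D'$ be obtained by adding independent samples $(x,y_n)$ and $(x',y_n')$, respectively. Write $P_\D$ for the law of the release with $\D$ fixed. By exchangeability,
\[
\mathrm{OnAveKL}=\EE\,\KL(P_\D\|P_{\D'}).
\]
A finer criterion is the privacy loss distribution $\mathrm{PLD}(P,Q)$, the law of $\Lambda=\ln(dP/dQ)$ under $P$. Its mean is $\KL(P\|Q)$. It also determines the privacy curve
\[
\delta_{P,Q}(\varepsilon)=\sup_A\{P(A)-e^\varepsilon Q(A)\}=\EE_P(1-e^{\varepsilon-\Lambda})_+ ,
\]
and hence the error probabilities of all optimal tests between $P$ and $Q$.

\section{Effect of Privacy Noise on Existence and Decoupling}

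\subsection{State evolution and its threshold}

Let $\MM_c(h)=\sgn(h)(|h|-c)_+$. In scalar formulas, $B$, $\eta$ and $z\sim\N(0,1)$ are independent. The fixed-point equations of \cite{ST}, for unknowns $E>0$ and $V\ge0$, are
\begin{equation}\label{eq:SE}
\begin{gathered}
\sigma_z^2=E/\alpha,\qquad \Sigma=(1+V)/\alpha,\qquad m=B+\sigma_zz,\qquad \beta_*=\MM_{\lambda\Sigma}(m-\Sigma\eta),\\
E=\sigma_\xi^2+\EE(\beta_*-B)^2,\qquad V=\Sigma\hr,\qquad \hr=\PP(\beta_*\ne0).
\end{gathered}
\end{equation}
Any solution has $0<\hr<\alpha$, $\Sigma=1/(\alpha-\hr)$ and $V=\hr/(\alpha-\hr)$. As in \cite{ST}, put $\Etr=E/(1+V)^2$. Define
\begin{equation}\label{eq:ac}
H(\kappa)=\EE(|z-\kappa\eta|-\kappa\lambda)_+^2,\qquad \alpha_c=\inf_{\kappa>0}H(\kappa)\in[0,1).
\end{equation}
The threshold $\alpha_c$ does not depend on the signal or on $\sigma_\xi$. It is zero for $\eta=0$ and positive under Setting P$^+$.

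\subsection{Decoupling for fixed data}

To describe several draws of the noise on one dataset, take independent copies $z^a,\eta^a$ ($a=1,2,\dots$) of $z,\eta$, and set
\[
m^a=B+\sigma_z\big(\sqrt q\,z+\sqrt{1-q}\,z^a\big),\qquad \beta_*^a=\MM_{\lambda\Sigma}(m^a-\Sigma\eta^a).
\]
The overlap $q\in[0,1]$ is defined by
\begin{equation}\label{eq:q}
qE=\sigma_\xi^2+\EE(\beta_*^1-B)(\beta_*^2-B),
\end{equation}
and we put $U=(1-q)E$.

\begin{Thm}[Decoupling for fixed data]\label{thm:dec}
Assume Settings D and P.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_c$, then \eqref{eq:obj} is unbounded below with probability tending to one. The system \eqref{eq:SE} has a solution if and only if $\alpha>\alpha_c$. In that case the solution is unique and \eqref{eq:q} has a unique root $q$. This root is positive, and $q<1$ unless $\eta$ is constant.
\item[(b)] Let $\alpha>\alpha_c$. Then \eqref{eq:obj} has a unique minimizer with probability tending to one. For independent noise vectors $\eta^1,\dots,\eta^k$, put $\hb^a=\hb(\D,\eta^a)$ and $\widehat m^a=\hb^a+\Sigma X^\top(y-X\hb^a)$. The empirical law of $(\bo_i,(\eta_i^a,\widehat m_i^a)_{a\le k})$, $i\le p$, converges in $W_2$, in probability, to the law of $(B,(\eta^a,m^a)_{a\le k})$.
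\item[(c)] Let $\alpha>\alpha_c$ and let $i$ be uniform on $\{1,\dots,p\}$. The law of $\hb_i$ given $(i,\D)$, viewed as a random probability measure, converges in distribution to the law of $\beta_*^1$ given $(B,z)$.
\end{enumerate}
\end{Thm}

The proof is in Sections~\ref{s:fp} and~\ref{s:amp}. The optimality conditions give $\hb^a=\MM_{\lambda\Sigma}(\widehat m^a-\Sigma\eta^a)$. Thus (b) with $k=1$ is the decoupling of \cite{ST} for the minimizer itself. Part (a) shows that for $\alpha<\alpha_c$ no algorithm can converge to a minimizer, because there is none.

Claim 5.1 of \cite{ST} freezes the whole Gaussian field when the data are fixed, which amounts to $q=1$. When all $p$ noise coordinates are random, as they are in $P_\D$, part (c) shows that this needs correction. The other $p-1$ noise coordinates contribute the term $\sigma_z\sqrt{1-q}\,z^1$. The mean conditional variance is then $U$, which strictly exceeds the value obtained by freezing the field (Section~\ref{s:fp}).

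\section{Asymptotic Distribution under Neighboring Datasets}

Assume Setting P$^+$ and $\alpha>\alpha_c$. Define
\[
\ell_{\pm1}(g)=\ell(g\mp\lambda),\qquad \ell_0(g)=\ln\int_{-\lambda}^{\lambda}f(g-v)\,dv,
\]
and
\begin{equation}\label{eq:I}
\psi=\ell'_{\sgn\beta_*}\!\Big(\frac{m-\beta_*}{\Sigma}\Big),\qquad I=\EE\psi^2,\qquad J=I-\frac{V^2}{U}.
\end{equation}
The quantity $I/\Sigma^2$ is the mean Fisher information that $\beta_*$ carries about $m$. We show in Section~\ref{s:lr} that $J>0$.

For $\bar r\in\RR$, let $Q_{\bar r}=\N(\bar r,U)\otimes\N(0,1)$. Let $Q^+_{\bar r}$ be its image under the linear map
\[
(r,v)\longmapsto\Big(\frac r{1+V},\ v+\frac{\sqrt J\,r}{1+V}\Big).
\]
These two laws will represent one sample being absent from, and present in, the training set. Let $\bar r_p$ and $\bar r_p'$ be medians over $\eta$, with the data fixed, of the leave-one-out residuals
\[
y_n-x^\top\hb(\D_-,\eta)\qquad\text{and}\qquad y_n'-x'^\top\hb(\D_-,\eta).
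\]

\begin{Thm}[Decoupling of the joint law]\label{thm:main}
Assume Settings D and P$^+$, and let $\alpha>\alpha_c$. Under objective perturbation, $(\bar r_p,\bar r_p')$ converges in distribution to $\N(0,qE)^{\otimes2}$, and
\[
d_{\mathrm{BL}}\Big(\mathrm{PLD}(P_\D,P_{\D'}),\ \mathrm{PLD}\big(Q^+_{\bar r_p}\otimes Q_{\bar r_p'},\ Q_{\bar r_p}\otimes Q^+_{\bar r_p'}\big)\Big)\longrightarrow0
\]
in probability, where $d_{\mathrm{BL}}$ is the bounded Lipschitz distance. In particular, the difference between the two privacy curves tends to zero in probability, uniformly in $\varepsilon$.
\end{Thm}

The proof is in Section~\ref{s:lr}. The theorem describes an adversary who knows both datasets and sees the entire release. The two limiting Gaussian laws have different covariances. A sample therefore reveals itself by changing the spread of the release as well as its location.

\section{Asymptotic Evaluation of the On-Average KL Divergence}

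\subsection{Output perturbation}

Let $E_0,V_0,\hr_0$ denote the solution of \eqref{eq:SE} for $\eta=0$.

\begin{Thm}\label{thm:out}
Assume Setting D. Under output perturbation, for every $\alpha>0$, $\KL(P_\D\|P_{\D'})$ converges in distribution to $E_0V_0\,\chi_2^2/(2\alpha\sigma_\eta^2)$, and
\[
\mathrm{OnAveKL}\longrightarrow\frac{E_0\,\hr_0}{\alpha(\alpha-\hr_0)\,\sigma_\eta^2}.
\]
\end{Thm}

For this mechanism the released coordinates are independent given the data, so OnAveKL and cwOnAveKL coincide. The value $E_0\hr_0/(\alpha^2\sigma_\eta^2)$ given in \cite{ST} is therefore too small by the factor $1+V_0$.

\subsection{Objective perturbation}

Define
\begin{equation}\label{eq:K}
K(\bar r,\bar r')=\frac{V^2}{1+V}+\frac I2\Big\{\frac{U+\bar r^2}{(1+V)^2}+U+\bar r'^2\Big\}.
\end{equation}
Its mean under $\N(0,qE)^{\otimes2}$ is the constant $\overline K$ of \eqref{eq:Kbar}.

\begin{Thm}\label{thm:obj}
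Assume Settings D and P$^+$. Under objective perturbation, the following hold.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_c$, then $\KL(P_\D\|P_{\D'})-K(\bar r_p,\bar r'_p)\to0$ in probability. Moreover, there are events $\mathcal E_p$, depending only on $(\D,\D')$, such that $\PP(\mathcal E_p)\to1$ and $\EE[\KL(P_\D\|P_{\D'});\mathcal E_p]\to\overline K$.
\item[(b)] If $\alpha>1$, then $\mathrm{OnAveKL}\to\overline K$.
\item[(c)] If the noise is Gaussian, then $\mathrm{OnAveKL}=\infty$ for every finite $n\le p$.
\end{enumerate}
\end{Thm}

Both theorems are proved in Section~\ref{s:kl}. Part (c) shows that the events $\mathcal E_p$ cannot be dropped when $n\le p$. In that regime, $\overline K$ is the average over typical datasets.

\subsection{Comparison with the component-wise formula}

In \cite[Corollary 6.2]{ST}, the ratio $R/\sigma_\eta^2$ is the mean Fisher information $I/\Sigma^2$. The formula stated there is thus $EI/(\alpha\Sigma)^2=I\Etr$.

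\begin{Coro}\label{cor:comp}
Under the assumptions of Theorem~\ref{thm:main},
\[
\frac{\overline K}{I\Etr}>\frac{1+(1+V)^2}{2},\qquad
\overline K>\frac{(E-\Etr)^2}{2E\,\Etr}.
\]
As $\alpha\downarrow\alpha_c$ with the other parameters fixed, $I\Etr$ stays bounded, while $\overline K\ge c/(\alpha-\alpha_c)$ for some $c>0$.
\end{Coro}

The proof is at the end of Section~\ref{s:kl}. The second inequality involves the noise only through the two errors. Within Setting P$^+$, no choice of noise can hide a large generalization gap.

\section{Conclusion}

Decoupling for the perturbed LASSO holds with the data fixed, and it extends to the likelihood ratio of the full release. This yields the exact privacy curve of a typical pair of neighboring datasets under objective perturbation, and the exact KL divergence for both mechanisms. The divergence of the privacy loss at $\alpha_c$ supports the warning of \cite{ST} against excessive objective noise, while the constants differ from the component-wise ones.

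We have treated only i.i.d.\ Gaussian designs, and our privacy results for objective perturbation need smooth log-concave noise. We give no rates of convergence and do not treat $\alpha=\alpha_c$. For objective perturbation we compute the joint divergence, not the sum over marginals that served as its proxy.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Constants $c,C>0$ do not depend on $p$ and may change from line to line. Unless stated otherwise, $p$ is large. Matrix norms are operator norms, and $X_S$ is the submatrix of columns in $S$.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\section{Fixed points and the existence threshold}\label{s:fp}

This section proves Theorem~\ref{thm:dec}(a), except for uniqueness of the solution of \eqref{eq:SE}, which is proved in Section~\ref{s:amp}.

\subsection{Existence of a fixed point}

Put $\nu=1/\sigma_z$ and $\kappa=\Sigma/\sigma_z$. Then $(\beta_*-B)/\sigma_z$ is the projection $\Pi$ of $-\nu B$ onto the interval $[z-\kappa\eta-\kappa\lambda,\,z-\kappa\eta+\kappa\lambda]$. With $\rho(\nu,\kappa)=\PP(|\nu B+z-\kappa\eta|>\kappa\lambda)$, the system \eqref{eq:SE} is equivalent to
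\begin{equation}\label{eq:SE2}
\sigma_\xi^2\nu^2+\EE\Pi^2=\alpha,\qquad F:=\alpha-\rho(\nu,\kappa)-\nu/\kappa=0,\qquad \nu,\kappa>0 .
\end{equation}
The term $\EE\Pi^2$ is continuous, is nondecreasing in $\nu$, and equals $H(\kappa)$ at $\nu=0$. So the first equation is solvable exactly when $H(\kappa)<\alpha$. Its solution $\nu(\kappa)$ is then unique and continuous, and
\begin{equation}\label{eq:nu}
\sigma_\xi^2\,\nu(\kappa)^2\le\alpha-H(\kappa).
\end{equation}
In particular, \eqref{eq:SE} has no solution if $\alpha\le\alpha_c$.

Let $\alpha>\alpha_c$. The function $H$ is convex, with $H(0)=1$ and $H'(0)=-2\lambda\EE|z|<0$. Hence $\{\kappa>0:H(\kappa)<\alpha\}$ is an interval $(\kappa_-,\kappa_+)$. With $T=\MM_{\kappa\lambda}(z-\kappa\eta)$, Gaussian integration by parts gives
\[
\kappa H'(\kappa)=2\EE[T(T-z)]=2\{H(\kappa)-\rho(0,\kappa)\}.
\]
We find the sign of $F$ along the curve $\nu(\kappa)$ near each endpoint.
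\begin{itemize}
\item At an endpoint $\kappa_\pm\in(0,\infty)$ we have $H=\alpha$, so $\nu\to0$ and $F\to\kappa_\pm H'(\kappa_\pm)/2$. By convexity, this is negative at $\kappa_-$ and positive at $\kappa_+$.
\item If $\kappa_+=\infty$, then $H$ is bounded, so $|\eta|\le\lambda$ almost surely. By Setting P, $|\eta|<\lambda$ almost surely. Since $\nu$ is bounded, $F\to\alpha>0$ as $\kappa\to\infty$.
\item If $\kappa_-=0$, then $\alpha\ge1$, and $\rho\to1$ as $\kappa\to0$. Projections are $1$-Lipschitz, so $\sqrt\alpha\le\sqrt{H(\kappa)}+C\nu(\kappa)$. Thus $\nu/\kappa\to\infty$ if $\alpha>1$, and $\liminf\nu/\kappa>0$ if $\alpha=1$. In both cases $F<0$ near $0$.
\end{itemize}
The intermediate value theorem gives a solution.

\subsection{The overlap}

Write the right side of \eqref{eq:q} as $E\Phi(q)$. Expand $z\mapsto\EE[\beta_*\mid B,z]-B$ in orthonormal Hermite polynomials, with coefficients $h_j(B)$. Then
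\[
E\Phi(q)=\sigma_\xi^2+\sum_{j\ge0}q^j\,\EE h_j^2,\qquad
\sum_j j\,\EE h_j^2\le\EE(\partial_z\beta_*)^2=\sigma_z^2\hr .
\]
Also $h_1=\sigma_z\PP(\beta_*\ne0\mid B)>0$. Hence $0<\Phi'\le\hr/\alpha<1$ on $[0,1]$. Moreover, $\Phi(0)>0$ and $E(1-\Phi(1))=\EE\,\mathrm{Var}(\beta_*\mid m)\ge0$. So $\Phi$ has a unique fixed point $q\in(0,1]$.

If $\eta$ is not constant, this variance is positive. Then $q<1$ and $\Phi(1)>\Phi(q)=q$, which gives
\begin{equation}\label{eq:var}
\EE\,\mathrm{Var}(\beta_*\mid m)<U=\EE\,\mathrm{Var}(\beta_*^1\mid B,z).
\end{equation}

\subsection{Nonexistence below the threshold}

Let $\alpha<\alpha_c$. Then $\PP(|\eta|>\lambda)>0$, since otherwise $H(\kappa)\to0$ as $\kappa\to\infty$. Therefore $H(\kappa)\to\infty$.

Condition on the noise vector and consider the cone $\mathcal C=\{\kappa(\eta+\lambda v):\kappa\ge0,\ \|v\|_\infty\le1\}$. For a standard Gaussian vector $z$,
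\[
\frac1p\,\mathrm{dist}(z,\mathcal C)^2=\min_{\kappa\ge0}\frac1p\sum_i(|z_i-\kappa\eta_i|-\kappa\lambda)_+^2\longrightarrow\alpha_c .
\]
This holds because the averages are convex in $\kappa$ and converge pointwise to the coercive function $H$. By Fatou's lemma, the statistical dimension $\delta(\mathcal C)=p-\EE_z\mathrm{dist}(z,\mathcal C)^2$ is at most $p(1-\alpha_c+o(1))$.

By \cite[Theorem I]{ALMT}, a uniformly random $n$-dimensional subspace meets $\mathcal C$ nontrivially with probability at most $\epsilon$ whenever $n+\delta(\mathcal C)\le p-\sqrt{8p\ln(4/\epsilon)}$. Apply this to the range of $X^\top$. Since also $\|\eta\|_\infty>\lambda$ with probability tending to one, $\eta$ lies outside $\mathrm{range}(X^\top)+[-\lambda,\lambda]^p$ with probability tending to one. Separation then gives a vector $d$ with $Xd=0$ and $\eta^\top d>\lambda\|d\|_1$. Hence $G(-ud)\to-\infty$ as $u\to\infty$.

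\section{From AMP to the minimizer}\label{s:amp}

From now on $\alpha>\alpha_c$, and we fix a solution of \eqref{eq:SE}. Choose $\hr<\theta_0<\theta_1<\theta_2<\alpha$. Choose $\gamma\in(0,1/2)$ so that
\begin{equation}\label{eq:gamma}
\PP\big(|m-\Sigma\eta|>(1-2\gamma)\lambda\Sigma\big)<\theta_0 .
\end{equation}

\subsection{Stability}

Call $X$ \emph{regular} if $\|X\|\le M$ and $\sigma_{\min}(X_T)\ge c_0$ for all $|T|\le\theta_2p$. For $M$ large and $c_0$ small, $X$ is regular with probability at least $1-Ce^{-cp}$. The bound on $\|X\|$ is standard. For the second condition, use a $(c_0/M)$-net of each unit sphere and the bound $\PP(\|Xv\|\le2c_0)\le(Cc_0)^n$ for unit $v$. The union bound is $2^p(3M/c_0)^{\theta_2p}(Cc_0)^n$, which is at most $e^{-p}$ for small $c_0$ because $\theta_2<\alpha$.

A \emph{certificate} is a pair $(b,s)$ with $s\in\partial\|b\|_1$. Its \emph{defect} is
\[
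e=X^\top(y-Xb)-\eta-\lambda s .
\]
A minimizer $\hb$ has a certificate $(\hb,\hs)$ with zero defect. Put $N_\gamma(s)=\#\{i:|s_i|>1-\gamma\}$.

\begin{Lem}\label{lem:stab}
There are $\delta_0,C>0$ with the following property. Suppose that $X$ is regular and that a certificate satisfies $N_\gamma(s)\le\theta_1p$ and $\|e\|\le\delta_0\sqrt p$. Then \eqref{eq:obj} has a unique minimizer, and $\|\hb-b\|+\|\hs-s\|\le C\|e\|$.
\end{Lem}

\begin{proof}
Let $T_0=\{i:|s_i|>1-\gamma\}$. Since $b$ vanishes outside $T_0$,
\[
G(b+\Delta)-G(b)\ge-\|e\|\|\Delta\|+\tfrac12\|X\Delta\|^2+\lambda\gamma\|\Delta_{T_0^c}\|_1 .
\]
Form $T_1$ by adding to $T_0$ the indices of the $\lfloor(\theta_2-\theta_1)p\rfloor$ largest remaining entries of $\Delta$ in absolute value, or all of them if there are fewer. Then
\[
\|\Delta_{T_1^c}\|\le C\|\Delta_{T_0^c}\|_1/\sqrt p,\qquad c_0\|\Delta_{T_1}\|\le\|X\Delta\|+M\|\Delta_{T_1^c}\| .
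\]
Thus $\|\Delta\|\le C(\|X\Delta\|+\|\Delta_{T_0^c}\|_1/\sqrt p)$. It follows that
\[
G(b+\Delta)-G(b)\ge c\|\Delta\|^2-\|e\|\|\Delta\|\qquad\text{for }\|\Delta\|\le\sqrt p .
\]
If $\delta_0<c$, convexity shows that minimizers exist and that all lie within $\|e\|/c$ of $b$. The bound on $\hs$ follows from $\lambda(\hs-s)=e-X^\top X(\hb-b)$.

All minimizers share the same $X\hb$, and hence the same $\hs$. They are supported on $\{i:|\hs_i|=1\}$. This set has at most $\theta_1p+\|\hs-s\|^2/\gamma^2\le\theta_2p$ elements if $\delta_0$ is small. On it $X$ is injective, so the minimizer is unique.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}(b) and (c)}

For each noise vector $\eta^a$, run the iteration
\[
\beta^t=\MM_{\lambda\Sigma}(m^t-\Sigma\eta),\quad
r^t=y-X\beta^t+\frac{\|\beta^t\|_0}{n}\,r^{t-1},\quad
m^{t+1}=\beta^t+\frac pnX^\top r^t ,
\]
where we omit the index $a$ when possible. Start from $r^{-1}=0$ and $m^{0,a}=\bo+\sigma_z(\sqrt q\,z+\sqrt{1-q}\,z^a)$, with auxiliary independent standard Gaussian vectors $z,z^a$. This start is only a proof device.

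We use the state evolution theorem for matrix-valued iterates with Lipschitz nonlinearities \cite[Theorem 1 and Section 3.3]{GB}, which extends \cite{BM11,JM,BMN}. Applied conditionally on everything except $X$, it gives the following statement. For fixed $t_0$, the empirical law of $(\bo_i,(\eta_i^a,m_i^{t,a})_{a\le k,t\le t_0})$ converges in $W_2$, in probability, to the law of $(B,(\eta^a,B+Z^{t,a})_{a\le k,t\le t_0})$. The array $Z$ is centered Gaussian and independent of $(B,(\eta^a))$. Its block $t=0$ has the law of the initialization and is independent of the later blocks. With $\beta_*^{t,a}=\MM_{\lambda\Sigma}(B+Z^{t,a}-\Sigma\eta^a)$,
\[
\alpha\,\EE Z^{t+1,a}Z^{t'+1,a'}=\sigma_\xi^2+\EE(\beta_*^{t,a}-B)(\beta_*^{t',a'}-B),\qquad t,t'\ge0 .
\]

By \eqref{eq:SE} and \eqref{eq:q}, the vector $(B+Z^{t,a})_a$ has the law of $(m^a)_a$ for every $t$. For standard Gaussians $z,z'$ with correlation $\varrho$ and Lipschitz $h$, the Hermite expansion gives
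\[
\EE(h(z)-h(z'))^2\le2(1-\varrho)\,\EE h'(z)^2 .
\]
Applying this conditionally on $(B,\eta)$ yields
\[
\EE(Z^{t+2}-Z^{t+1})^2=\frac1\alpha\EE(\beta_*^{t+1}-\beta_*^t)^2\le\frac{\hr}{\alpha}\,\EE(Z^{t+1}-Z^t)^2 .
\]
So these increments decay geometrically.

Define $s^t$ by $m^t=\beta^t+\Sigma(\eta+\lambda s^t)$. Then $(\beta^t,s^t)$ is a certificate. By \eqref{eq:gamma}, $N_{2\gamma}(s^t)\le\theta_0p$ with probability tending to one. For $t\ge1$, the iteration gives
\[
X^\top(y-X\beta^t)=\frac np(m^{t+1}-\beta^t)-\frac{\|\beta^t\|_0}p(m^t-\beta^{t-1}).
\]
Since $\|\beta^t\|_0/p\to\hr$ and $1/\Sigma=\alpha-\hr$, the defect is
\[
e^t=\alpha(m^{t+1}-m^t)-\hr\,(\beta^t-\beta^{t-1})+o_\PP(\sqrt p).
\]
Hence $\|e^t\|/\sqrt p$ tends to zero in probability as $p\to\infty$ and then $t\to\infty$.

Lemma~\ref{lem:stab} gives a unique minimizer. Since $\widehat m=\hb+\Sigma(\eta+\lambda\hs)$, it also gives $\|\widehat m-m^t\|\le C\|e^t\|$. This proves (b).

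The limit law gives no mass to $|m-\Sigma\eta|=\lambda\Sigma$. Therefore (b) also applies to test functions of at most quadratic growth that jump on this set, such as functions of $\sgn\hb_i$. In particular, $\|\hb\|_0/p\to\hr$ and $\sigma_\xi^2+\|\hb-\bo\|^2/p\to E$. This holds for every solution of \eqref{eq:SE}, so the solution is unique.

For (c) we use the following standard fact \cite[Theorem 3.2]{Kal}.

\smallskip
\noindent\textbf{(R)} \emph{Let $Y_p^1,Y_p^2,\dots$ be conditionally i.i.d.\ in $\RR^d$ with random law $\pi_p$. Suppose that for each $k$ the first $k$ of them converge jointly in distribution to variables that are conditionally i.i.d.\ with random law $\pi$. Then $\pi_p\to\pi$ in distribution.}
\smallskip

Take $Y_p^a=\hb_i^a$. By (b), these variables converge jointly to $(\beta_*^a)_a$, which are i.i.d.\ given $(B,z)$. This proves (c).\qed

\subsection{Two further estimates}

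Let $\G$ be the event that $X$ is regular, the minimizer is unique, $\|\xi\|+\|\hb\|\le C_1\sqrt p$, and $N_\gamma(\hs)\le\theta_1p$. Here $C_1$ is a large constant. Write $\G_-$ for the same event for $\D_-$.

\begin{Lem}\label{lem:good}
Under Setting P$^+$, or if $\eta=0$, we have $\PP(\G^c)\le Ce^{-c\sqrt p}$. The same holds for $\G_-$.
\end{Lem}

\begin{proof}
One-dimensional log-concave laws satisfy a Poincar\'e inequality \cite{Bob}. Hence the product law of $(\sqrt pX,\xi,\eta)$ has dimension-free exponential concentration: the Euclidean $u$-neighborhood of a set of probability at least $1/2$ has probability at least $1-Ce^{-cu}$ \cite[Section 3.1]{Led}.

Fix a small $\delta>0$. Consider the set on which $\|X\|\le M$, $\|\xi\|\le C\sqrt p$, and some certificate satisfies
\[
\|b\|\le C\sqrt p,\qquad N_{2\gamma}(s)\le\theta_0p,\qquad \|e\|\le\delta\sqrt p .
\]
By the AMP construction, this set has probability tending to one, with $C$ independent of $\delta$. Moving a distance $\delta\sqrt p$ changes $X$ by at most $\delta$ in norm. It therefore changes the defect $e=X^\top(\xi+X(\bo-b))-\eta-\lambda s$ of the same certificate by at most $C\delta\sqrt p$.

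So Lemma~\ref{lem:stab} applies throughout the $\delta\sqrt p$-neighborhood whenever $X$ is regular. For small $\delta$ it gives $N_\gamma(\hs)\le\theta_0p+\|\hs-s\|^2/\gamma^2\le\theta_1p$, together with the other conditions in $\G$.
\end{proof}

\begin{Lem}\label{lem:trace}
Let $S$ be any random set, possibly depending on $X$, with $|S|/p\to\hr$ in probability. Then, in probability,
\[
\frac1p\mathrm{tr}(X_S^\top X_S)^{-1}\to V,\qquad
\frac1p\mathrm{tr}(X_S^\top X_S)^{-2}\to\frac{\alpha\hr}{(\alpha-\hr)^3}=\frac{V(1+V)^2}{\alpha}.
\]
\end{Lem}

\begin{proof}
We may take $c_0<\sqrt\alpha-\sqrt{\hr}$. For fixed $T$ and $j\in\{1,2\}$, consider $p^{-1}\sum_l\max(\sigma_l(X_T),c_0)^{-2j}$. This function of $X$ is $Cp^{-1/2}$-Lipschitz in the Frobenius norm. By Gaussian concentration, it deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2p^2}$. A union bound covers all $2^p$ sets $T$.

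When $|T|/p\to\hr$, the Marchenko--Pastur law gives the limiting means $\hr/(\alpha-\hr)$ and $\alpha\hr/(\alpha-\hr)^3$. The truncation has no effect when $X$ is regular and $|T|\le\theta_2p$.
\end{proof}

\section{Distribution of the estimator with respect to the noise}\label{s:lr}

Assume Setting P$^+$. All three functions $\ell_j$ have bounded second and third derivatives. For $\ell_0$, these derivatives are combinations of means and joint cumulants of $\ell'(g-v)$, $\ell''(g-v)$ and $\ell'''(g-v)$, under the density proportional to $f(g-v)$ on $[-\lambda,\lambda]$. They are bounded because $\ell'$ has bounded oscillation on intervals of length $2\lambda$. Consequently $|\ell_j'(g)|\le C(1+|g|)$ and $|\ell_j(g)|\le C(1+g^2)$.

\subsection{The density of the release}

On vectors $\beta$ with support $S$, the law $P_\D$ has the following density with respect to Lebesgue measure on $\RR^S$ (cf.\ \cite{Zhou,Tian}):
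\begin{equation}\label{eq:dens}
p_\D(\beta)=\det(X_S^\top X_S)\,\exp\sum_{i=1}^p\ell_{\sgn\beta_i}(g_i),\qquad g=X^\top(y-X\beta).
\end{equation}

To see this, note that the set of minimizers is the subdifferential at $-\eta$ of the convex conjugate of the unperturbed objective. It therefore has at most one element for almost every $\eta$. If the minimizer is unique, then $X_S$ is injective, since $G$ is locally affine along the kernel of $X_S$.

For such $S$ and fixed signs, the optimality conditions read $\eta_S=g_S-\lambda\,\sgn\beta_S$ and $\eta_{S^c}=g_{S^c}-v$ with $\|v\|_\infty\le\lambda$. The map $(\beta_S,v)\mapsto\eta$ is affine and block triangular, with Jacobian $\det(X_S^\top X_S)$ in absolute value. Integrating out $v$ gives \eqref{eq:dens}.

\subsection{Scalar identities}

Given $m$, the variable $\beta_*$ has density $\Sigma^{-1}\exp\ell_{\sgn b}((m-b)/\Sigma)$ at $b\neq0$, and an atom of mass $\exp\ell_0(m/\Sigma)$ at $0$. Thus $\psi/\Sigma$ is its score with respect to $m$.

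Differentiate the total mass once and twice in $m$, and differentiate $\EE[\beta_*\mid m]$ once. The growth bounds above and the exponential tails of $f$ justify differentiation under the integral. We obtain
\begin{equation}\label{eq:id}
\EE[\psi\mid m]=0,\qquad \EE\,\ell''_{\sgn\beta_*}\!\Big(\frac{m-\beta_*}\Sigma\Big)=-I,\qquad \EE[\psi\beta_*]=\Sigma\hr=V .
\end{equation}
Cauchy--Schwarz and \eqref{eq:var} give $V^2\le I\,\EE\,\mathrm{Var}(\beta_*\mid m)<IU$. Hence $J>0$.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: expansion of the likelihood ratio.}
Draw $\beta=\hb(\D_-,\eta)$ and work on $\G_-$. Let $S$ be the support of $\beta$, and let $g$ be as in \eqref{eq:dens} for $\D_-$. Put $\widehat\psi_i=\ell'_{\sgn\beta_i}(g_i)$ and
\[
A=X_{-,S}^\top X_{-,S},\qquad h=x_S^\top A^{-1}x_S,\qquad r=y_n-x^\top\beta,\qquad w=x^\top\widehat\psi .
\]
Adding the sample $(x,y_n)$ multiplies the determinant in \eqref{eq:dens} by $1+h$ and replaces $g$ by $g+rx$. So $L=p_\D(\beta)/p_{\D_-}(\beta)$ satisfies
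\[
\ln L=\ln(1+h)+rw+\frac{r^2}2\sum_ix_i^2\,\ell''_{\sgn\beta_i}(g_i)+O\Big(|r|^3\sum_i|x_i|^3\Big).
\]

The new sample is independent of $(\D_-,\eta)$. Conditionally on these, the two quadratic forms in $x$ have variance $O(1/p)$. Their conditional means converge to $V$ and $-I$, by Lemma~\ref{lem:trace}, Theorem~\ref{thm:dec}(b) and \eqref{eq:id}. Also $r=O_\PP(1)$ and $\sum_i|x_i|^3=O_\PP(p^{-1/2})$. Hence
\begin{equation}\label{eq:L}
\ln L=\ln(1+V)+rw-\tfrac12Ir^2+o_\PP(1).
\end{equation}
Define $L',r',w'$ in the same way from $(x',y_n')$. On the outcome $\bot$, set $L=L'=0$.

\paragraph{Step 2: the law of $(r,w)$ for fixed data.}
Repeat Step 1 with independent noise vectors $\eta^1,\dots,\eta^k$. Given these and $\D_-$, the vector $(r^a,w^a)_{a\le k}$ is centered Gaussian, and $(r'^a,w'^a)_{a\le k}$ is an independent copy. The covariances are
\[
\sigma_\xi^2+\tfrac1p(\bo-\beta^a)^\top(\bo-\beta^{a'}),\qquad
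\tfrac1p(\bo-\beta^a)^\top\widehat\psi^{a'},\qquad
\tfrac1p(\widehat\psi^a)^\top\widehat\psi^{a'} .
\]
By Theorem~\ref{thm:dec}(b) and \eqref{eq:id}, they converge to $E,-V,I$ for $a=a'$, and to $qE,0,0$ for $a\ne a'$. The zeros arise because the $\eta^a$ are independent and $\psi$ has conditional mean zero.

The limit can be represented as follows. Take $\bar r\sim\N(0,qE)$. Given $\bar r$, draw $(r^a,v^a)$ independently from $Q_{\bar r}$, and set $w^a=w_{\bar r}(r^a,v^a)$, where
\[
w_{\bar r}(r,v)=-\frac VU(r-\bar r)+\sqrt J\,v .
\]
The primed variables have the same representation with an independent $\bar r'$.

\paragraph{Step 3: identification of the limit.}
Under $Q^+_{\bar r}$, we have $(1+V)r\sim\N(\bar r,U)$ and $v\mid r\sim\N(\sqrt J\,r,1)$. Using $I=J+V^2/U$,
\begin{align}
L_{\bar r}:=\frac{dQ^+_{\bar r}}{dQ_{\bar r}}
&=(1+V)\exp\Big\{-\frac{(r-\bar r+Vr)^2-(r-\bar r)^2}{2U}+\sqrt J\,rv-\frac{Jr^2}2\Big\}\nonumber\\
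&=(1+V)\exp\big\{r\,w_{\bar r}(r,v)-\tfrac12Ir^2\big\}.\label{eq:Llim}
\end{align}
This is the expression in \eqref{eq:L}. Let $\pi_p$ be the law of $(r,r',L,L')$ over $\eta$, given $(\D,\D')$. By (R), $\pi_p$ converges in distribution to the law $\pi$ of $(r,r',L_{\bar r},L_{\bar r'})$ under $Q_{\bar r}\otimes Q_{\bar r'}$.

\paragraph{Step 4: change of measure.}
This step is Le Cam's third lemma applied to random measures. Let $\mu_p=\mathrm{PLD}(P_\D,P_{\D'})$, and let $\mu_{\bar r,\bar r'}$ be the Gaussian privacy loss distribution in the theorem. Let $\widetilde\mu_p$ be the image of the measure $L\,d\pi_p$ under $\ln(L/L')$. Then $\widetilde\mu_p\le\mu_p$, because $\widetilde\mu_p$ is the contribution to $\mu_p$ of the outputs with $p_{\D_-}>0$.

Suppose first that $\pi_p\to\pi$ along a deterministic sequence. For bounded continuous $\varphi\ge0$, we have $\liminf\widetilde\mu_p(\varphi)\ge\mu_{\bar r,\bar r'}(\varphi)$. The limit has mass one and $\widetilde\mu_p$ has mass at most one. Hence $\widetilde\mu_p\to\mu_{\bar r,\bar r'}$ weakly, and the mass of $\mu_p-\widetilde\mu_p$ tends to zero. The medians of $r$ and $r'$ also converge to $\bar r$ and $\bar r'$, since the limiting medians are unique.

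By Skorokhod representation, $(\bar r_p,\bar r_p',\mu_p)$ therefore converges in distribution to $(\bar r,\bar r',\mu_{\bar r,\bar r'})$. Since $\mu_{\bar r,\bar r'}$ is continuous in $(\bar r,\bar r')$, the theorem follows. The statement on privacy curves holds because $\Lambda\mapsto(1-e^{\varepsilon-\Lambda})_+$ is bounded by one and $1$-Lipschitz for every $\varepsilon$.\qed

\section{On-average KL privacy}\label{s:kl}

\subsection{Output perturbation: proof of Theorem~\ref{thm:out}}

Here $\eta=0$ in \eqref{eq:obj}, and $\KL(P_\D\|P_{\D'})=\|\hb(\D)-\hb(\D')\|^2/(2\sigma_\eta^2)$. Work on $\G_-$. Let $(\beta,s)$ be the exact certificate for $\D_-$, and define $S,A,h,r$ as in Step 1 above.

Put $\varrho=r/(1+h)$. Let $d=A^{-1}x_S$, extended by zeros, and let $\bar d=x-X_-^\top X_-d$, which vanishes on $S$. A direct calculation gives
\[
X^\top\big(y-X(\beta+\varrho d)\big)=\lambda s+\varrho\bar d .
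\]
With $v=\beta+\lambda s$ and $\Delta=d+\bar d$, define a certificate $(b,s^+)$ for $\D$ by
\[
b=\MM_\lambda(v+\varrho\Delta),\qquad \lambda s^+=v+\varrho\Delta-b .
\]
Its defect is $(\mathrm{Id}-X^\top X)\epsilon$, where $\epsilon=b-\beta-\varrho d$. Since $\MM_\lambda$ is piecewise linear with slopes $0$ and $1$,
\[
|\epsilon_i|\le|\varrho\Delta_i|\;\mathbf 1\big\{\big||v_i|-\lambda\big|\le|\varrho\Delta_i|\big\}.
\]

Given $\D_-$, each $\Delta_i$ is centered Gaussian with variance at most $C/p$. Thus, for fixed $C',\tau>0$,
\[
\EE\Big[\sum_i\Delta_i^2\,\mathbf 1\big\{\big||v_i|-\lambda\big|\le C'|\Delta_i|\big\}\Bigm|\D_-\Big]\le\frac Cp\,\#\big\{i:\big||v_i|-\lambda\big|\le\tau\big\}+o(1).
\]
By Theorem~\ref{thm:dec}(b), the empirical law of the $v_i$ converges to a law with no atom at $\pm\lambda$. Since $\varrho=O_\PP(1)$, it follows that $\|\epsilon\|\to0$ in probability.

Also $\|s^+-s\|=O_\PP(1)$, and $N_{2\gamma}(s)\le\theta_0p$ with probability tending to one. So $N_\gamma(s^+)\le\theta_1p$ with probability tending to one, and Lemma~\ref{lem:stab} gives
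\[
\|\hb(\D)-\beta-\varrho d\|\to0\quad\text{in probability.}
\]
The same holds for $\D'$, with $\varrho'$ and $d'$ built from $(x',y_n')$.

By Lemma~\ref{lem:trace} and concentration of Gaussian quadratic forms, $h$ and $h'$ tend to $V_0$, $\|d\|^2$ and $\|d'\|^2$ tend to $V_0(1+V_0)^2/\alpha$, and $d^\top d'\to0$. Therefore
\[
\|\hb(\D)-\hb(\D')\|^2=\frac{V_0}\alpha(r^2+r'^2)+o_\PP(1).
\]
The pair $(r,r')$ converges in distribution to $\N(0,E_0)^{\otimes2}$, which gives the limit law.

For the mean, note that $(\beta,s)$ is itself a certificate for $\D$, with defect $rx$. Outside an event of probability at most $Ce^{-c\sqrt p}$, the event $\G_-$ holds and Lemma~\ref{lem:stab} gives $\|\hb(\D)-\beta\|\le C|r|\|x\|$. On $\G_-$ this bound has a bounded fourth moment. On the exceptional event, use $\lambda\|\hb\|_1\le\|y\|^2/2$ for both datasets, together with Cauchy--Schwarz. The divergence is thus uniformly integrable, and its mean converges to $E_0V_0/(\alpha\sigma_\eta^2)$.\qed

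\subsection{Objective perturbation: proof of Theorem~\ref{thm:obj}}

From \eqref{eq:Llim},
\begin{align*}
\KL(Q^+_{\bar r}\|Q_{\bar r})&=\ln(1+V)-\frac V{1+V}+\frac{I(U+\bar r^2)}{2(1+V)^2},\\
\KL(Q_{\bar r'}\|Q^+_{\bar r'})&=-\ln(1+V)+V+\frac{I(U+\bar r'^2)}2 .
\end{align*}
Their sum is $K(\bar r,\bar r')$, which is therefore the mean of $\mu_{\bar r,\bar r'}$.

Now let $\hb=\hb(\D,\eta)$, and let $\Lambda=\ln(dP_\D/dP_{\D'})$ evaluated at this release. To pass from Theorem~\ref{thm:main} to means, we need uniform integrability of $\Lambda$ under the joint law of $(\D,\D',\eta)$. Let $\G^*$ be the intersection of $\G$ with the event that $X_-$ and $X'$ are regular. By Lemma~\ref{lem:good}, $\PP(\G^{*c})\le Ce^{-c\sqrt p}$.

\paragraph{Step 1: typical outputs.}
Put $\widehat r=y-X\hb$ and $r'=y_n'-x'^\top\hb$. Define $\widehat\psi$ from the vector $g=X^\top\widehat r$. Passing from $\D$ to $\D'$ changes $g$ by $r'x'-\widehat r_nx$. On $\G^*$, the ratio of the determinants in \eqref{eq:dens} is $(1+h)/(1+h')$ with $0\le h,h'\le M^2/c_0^2$. Taylor's formula then gives
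\[
|\Lambda|\le C\big(1+\widehat r_n^{\,2}+(X\widehat\psi)_n^2+r'^2+(x'^\top\widehat\psi)^2\big)\qquad\text{on }\G^*.
\]

On $\G$, the vectors $\widehat r$, $\widehat\psi$ and $X\widehat\psi$ have norm at most $C\sqrt p$. Given $(\D,\eta)$, the variables $r'$ and $x'^\top\widehat\psi$ are then centered Gaussian with bounded variance.

For an orthogonal matrix $O$, the map $(X,\xi)\mapsto(OX,O\xi)$ preserves the law of the data. It leaves $\G$, $\hb$ and $\widehat\psi$ unchanged, and it rotates $\widehat r$ and $X\widehat\psi$. On $\G$, each of these two vectors is therefore rotationally invariant in $\RR^n$, and its last coordinate has a bounded fourth moment. Hence
\begin{equation}\label{eq:L2}
\EE[\Lambda^2;\G^*]\le C .
\end{equation}

\paragraph{Step 2: a crude bound for all outputs.}
Let $\mathcal E_p$ be the event that both $\D$ and $\D'$ satisfy
\[
\|X\|\le M,\qquad \|y\|\le p,\qquad \sigma_{n\wedge p}(X)\ge p^{-3},\qquad \sigma_{\min}(X_T)\ge e^{-p}\ \text{ for all }|T|\le n .
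\]
The least singular value of a tall matrix with $k$ columns is at least $k^{-1/2}$ times the least distance from a column to the span of the others. For each of the matrices above, or its transpose, this value is therefore below $\epsilon$ with probability at most $Cp^2\epsilon$. A union bound gives $\PP(\mathcal E_p)\to1$.

We claim that on $\mathcal E_p$,
\begin{equation}\label{eq:crude}
|\Lambda|\le p^C(1+\|\hb\|^2).
\end{equation}
For outputs other than $\bot$, this follows from \eqref{eq:dens} and $|\ell_j(g)|\le C(1+g^2)$. The output $\bot$ has probability zero if $n\ge p$. If $n<p$, take a unit vector $v\in\ker X$. Every $\eta$ in the unit ball centered at $(\lambda\sqrt p+2)v$ makes \eqref{eq:obj} unbounded below. So $P_\D(\bot)\ge e^{-Cp\ln p}$, and likewise for $\D'$. This proves \eqref{eq:crude}.

On $\mathcal E_p$, the optimality conditions also give
\begin{equation}\label{eq:apriori}
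\|X\hb\|\le p+p^3(\|\eta\|+\lambda\sqrt p),\qquad \|\hb\|\le e^p\|X\hb\| .
\end{equation}

\paragraph{Step 3: the tail of $\|\hb\|$.}
The bound \eqref{eq:apriori} is exponentially large, so we need a sharper tail estimate. We compare the joint density of the data and the release at different values of $\|\hb\|$.

Fix a support $S$ of size $1\le k\le n$. Write $\beta=u\omega$, where $u>0$ and $\omega$ is a unit vector supported on $S$. Write
\[
X=Y+u^{-1}\hy\,\omega^\top,\qquad\text{where } Y\omega=0\ \text{ and }\ \hy=X\beta .
\]
The volume element of $(\beta,X)$ is $u^{k-1-n}\,du\,d\omega\,dY\,d\hy$. Since $X=(Y+\hy\omega^\top)(\mathrm{Id}-(1-u^{-1})\omega\omega^\top)$, we have $\det(X_S^\top X_S)=u^{-2}W$. Here $W$ is the Gram determinant of $(Y+\hy\omega^\top)_S$, which does not depend on $u$.

By \eqref{eq:dens}, the joint density of $(u,\omega,Y,\hy,y)$ is a constant multiple of
\begin{equation}\label{eq:radial}
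u^{k-n-3}\,W\,e^{\Psi(1/u)},
\end{equation}
where
\begin{align*}
\Psi(\epsilon)={}&-\frac p2\big(\|Y\|_F^2+\epsilon^2\|\hy\|^2\big)-\frac{\|y-Y\bo-\epsilon\,\hy\,\omega^\top\bo\|^2}{2\sigma_\xi^2}\\
&+\sum_i\ell_{\sgn\omega_i}\Big(\big(Y^\top(y-\hy)\big)_i+\epsilon\,\omega_i\,\hy^\top(y-\hy)\Big).
\end{align*}

Let $\mathcal H=\{\|Y\|\le M,\ \|y\|\le p,\ \|\hy\|\le p^6\}$, a condition that does not involve $u$. Put $u_0=p^{20}$. On $\mathcal H$ we have $|\Psi'(\epsilon)|\le Cp^{18}$ for $0\le\epsilon\le1/u_0$, so $|\Psi(1/u)-\Psi(0)|\le1$ for $u\ge u_0$. Integrate \eqref{eq:radial} first in $u$, using $k\le n$, and then over $\mathcal H$ and all $S$. For $u\ge u_0$ this gives
\[
\PP(\mathcal H,\ \|\hb\|>u)\le e^2\Big(\frac{u_0}u\Big)^2\PP(\|\hb\|>u_0)\le C\Big(\frac{u_0}u\Big)^2e^{-c\sqrt p},
\]
where the last step is Lemma~\ref{lem:good}.

On $\mathcal E_p\cap\{\|\eta\|\le p^2,\ \hb\neq0\}$, \eqref{eq:apriori} shows that $\mathcal H$ holds and $\|\hb\|\le p^6e^p$. Integrating the tail bound against $2u\,du$ up to this value costs only a polynomial factor. On $\{\|\eta\|>p^2\}$, use \eqref{eq:apriori} and $\EE[1+\|\eta\|^2;\|\eta\|>p^2]\le Ce^{-cp^2}$, which follows from the concentration inequality in Lemma~\ref{lem:good}. Altogether,
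\[
\EE[1+\|\hb\|^2;\ \mathcal E_p\setminus\G^*]\le p^Ce^{-c\sqrt p}.
\]
With \eqref{eq:crude}, this gives $\EE[|\Lambda|;\mathcal E_p\setminus\G^*]\to0$.

\paragraph{Step 4: proof of (a).}
By Step 3 and \eqref{eq:L2},
\[
\lim_{R\to\infty}\limsup_{p\to\infty}\EE\big[|\Lambda|;\ |\Lambda|>R,\ \mathcal E_p\big]=0 .
\]
Apply Theorem~\ref{thm:main} to $\Lambda$ clipped to $[-R,R]$, and then let $R\to\infty$. Since $(\bar r_p,\bar r_p')$ is tight, this gives the convergence in probability. The unconditional law of $\Lambda$ converges weakly to $\EE\mu_{\bar r,\bar r'}$, whose mean is $\overline K$. The same uniform integrability then gives $\EE[\Lambda;\mathcal E_p]\to\overline K$.

\paragraph{Step 5: proof of (b).}
Let $\alpha>1$, and let $\sigma$ be the smaller of $\sigma_{\min}(X)$ and $\sigma_{\min}(X')$. Every fixed negative moment of $\sigma$ is at most $p^C$. This follows from the column-distance bound of Step 2, because each squared distance has law $\chi^2_{n-p+1}/p$.

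Moreover, $\|\hb\|\le\sigma^{-2}(\|X\|\|y\|+\|\eta\|+\lambda\sqrt p)$, and all singular values of $X_S$ and $X_S'$ lie between $\sigma$ and $\max(\|X\|,\|X'\|)$. So \eqref{eq:dens} gives $\EE\Lambda^2\le p^C$. By Cauchy--Schwarz, $\EE[|\Lambda|;\G^{*c}]\to0$. Step 4 now applies without $\mathcal E_p$.

\paragraph{Step 6: proof of (c).}
Fix $n\le p$. In this step, constants may depend on $n$ and $p$. Take $S=\{1,\dots,n\}$, and take a compact set of $(\omega,Y,\hy,y)$ of positive measure on which $W\ge c$. On this set, the density \eqref{eq:radial} is at least $cu^{-3}$ for $u\ge1$, and $X$ and $g$ are bounded.

With conditional probability at least $c$, the replacement sample has $\|x'\|\le1$, $x'^\top\omega\ge1/2$, and observation noise of size at most one. Then $r'\le C-u/2$. For large $u$, the vector $g'=g-\widehat r_nx+r'x'$ thus satisfies $\|g'_S\|\ge|\omega^\top g'|\ge u/4-C$.

For Gaussian noise, $\ell_{\pm1}(g)\le C-cg^2$ and $\ell_0\le0$. Hence \eqref{eq:dens} gives $\Lambda\ge cu^2-2\ln u-C$. Since $\int^\infty u^2u^{-3}\,du=\infty$, we get $\EE\Lambda_+=\infty$. On the other hand, $\EE\Lambda_-\le\EE e^{-\Lambda}\le1$. Hence $\mathrm{OnAveKL}=\EE\Lambda=\infty$.\qed

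\subsection{Proof of Corollary~\ref{cor:comp}}

The first inequality follows from \eqref{eq:Kbar} and $E=(1+V)^2\Etr$. For the second, $I>V^2/U>V^2/E$ gives
\[
\overline K>\frac{V^2}{1+V}+\frac{V^2}2\Big(1+\frac1{(1+V)^2}\Big)=\frac12\Big(1+V-\frac1{1+V}\Big)^2=\frac{(E-\Etr)^2}{2E\,\Etr}.
\]

Finally, let $\alpha_c<\alpha\le(1+\alpha_c)/2$. Since $H(0)=1$ and $H$ is coercive, the solution $\kappa$ of \eqref{eq:SE2} stays in a compact subset of $(0,\infty)$. Hence $\Etr=1/(\alpha\kappa^2)$ is bounded. So is $I$, by \eqref{eq:id}. By \eqref{eq:nu},
\[
1+V=\alpha\kappa/\nu\ge c(\alpha-\alpha_c)^{-1/2}.
\]
The lower bound on $\overline K$ above then gives $\overline K\ge c/(\alpha-\alpha_c)$ as $\alpha\downarrow\alpha_c$.\qed

\end{document}
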